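# ISOTONIC REGRESSION ON ANY PARTIAL ORDER IN ALMOST QUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

Lee's Min-Max algorithm finds the isotonic regression on a partially ordered set of $n$ elements in finitely many stages. For arbitrary real data and weights, the best bound published since is cubic in $n$ when the order is dense. We give a deterministic algorithm that finds the exact weighted least squares regression on any partial order with $n^{2+o(1)}$ arithmetic operations and comparisons. The exponent 2 is optimal when the order is given by its matrix. The bound extends to differentiable strictly convex losses whose derivatives take all real values, provided that the derivatives can be evaluated in unit time and their sums inverted in nearly linear time. It is no improvement for orders generated by $O(n)$ pairs.

*Key words and phrases.* Isotonic regression, partial order, strongly polynomial algorithm, logarithmic barrier.

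**1. Introduction.** The isotonic regression of a function on a partially ordered set is the order preserving function nearest to it in weighted least squares; see Barlow et al. [5]. On a chain it is found by pooling adjacent violators [4]. For a general order, Lee [16] proposed the Min-Max algorithm, which pools and splits blocks of elements. His Theorems 6.3 and 6.4 show that it stops after finitely many stages with the exact solution. They give no polynomial bound, and a single stage may search very many upper sets.

Polynomial bounds came from network flows. Let the order have $n$ elements and be generated by $m$ pairs. Recursive partitioning takes $O(n^4)$ operations [18], [21]. The parametric method of Gallo, Grigoriadis and Tarjan [12] takes $O(nm\log(n^2/m))$; see Hochbaum and Queyranne [13]. To our knowledge this remains the best published bound for arbitrary real data and weights, and it is of order $n^3$ for dense orders. Faster methods are approximate or depend on the number of digits in the data [8], [15]. Even for separating the fitted values at one threshold, the best strongly polynomial bound we know for dense orders is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. It is due to Dadush, Orlin, Sidford and Végh [10].

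The Flow-Pooling algorithm of Section 3 finds the whole regression, exactly and deterministically, in $n^{2+o(1)}$ operations (Theorem 6.4). It treats least squares with arbitrary positive weights, and all convex losses that satisfy Assumption L of Section 2. Unlike the Min-Max algorithm, it never splits what it has pooled.

The algorithm keeps a positive flow on the generating pairs. The flow crossing any boundary between level sets of the unknown solution stays small, so a pair with a large flow may be pooled. To make the flows grow, we solve a rounded regression problem for a sparse order that is *stronger* than the given one. By Lemma 2.1, the residuals of that problem can be added to the flow without materially increasing what crosses the true boundaries. The stronger order is chosen so that this addition also raises a logarithmic barrier.

Several ingredients are borrowed. Contracting arcs of large flow is standard in strongly polynomial algorithms [19]. Chen et al. [7] do it with barrier flows to maintain strongly connected components, and we use their data structure. Ene and Nguyen [11] carry one barrier through all contractions in submodular minimization. Our rule for changing the weights of arcs is modeled on the rule of Atkinson and Vaidya [2] for dropping constraints, combined with the girth argument of [1] and the disjoint spanners of [14]. Auxiliary vertices were used to represent orders sparsely by Stout [23].

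**2. Some terminology.** Let $X$ have $n$ elements, and let $E$ be a set of $m\le n^2$ arcs $(x,x')$, $x\ne x'$, whose reflexive and transitive closure is a partial order. The set $E$ may be the whole strict order. An *upper set* is a set that no arc leaves. A function $h$ is *isotonic* if $h(x)\le h(x')$ for every arc $(x,x')$. We write $[h>t]$ for $\{x:h(x)>t\}$. The *isotonic regression* $g^*$ is the isotonic function that minimizes

$$\sum_{x\in X}\phi_x(h(x)).\tag{2.1}$$

Put $r_x=-\phi_x'$ and $r_S=\sum_{x\in S}r_x$.

ASSUMPTION L. Each $\phi_x$ is differentiable, and $r_x$ is a continuous, strictly decreasing map of the real line onto itself. A value $r_x(t)$ costs one operation. For nonempty $S$ and real $c$, the equation $r_S(t)=c$ can be solved in $O(|S|\log n)$ operations.

The other operations counted are arithmetic operations and comparisons. Under Assumption L, $g^*$ exists and is unique. The solution of $r_S(t)=0$ is the *fit* of $S$, denoted by $a_S$. For least squares with data $g$ and weights $w>0$, we have $r_x(t)=w(x)\{g(x)-t\}$. The fit is then the weighted average, and the assumption holds.

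Let $U_t=[g^*>t]$.

LEMMA 2.1. *If $h$ is isotonic, then for every $t$,*

$$\sum_{x\in U_t}r_x(h(x))\ \ge\sum_{x\in[h>t]}r_x(h(x)).$$

PROOF. Let $s(S)$ and $s^*(S)$ be the sums over $S$ of $r_x(h(x))$ and $r_x(g^*(x))$. Adding a small positive constant to $g^*$ on an upper set $W$ preserves isotonicity. On $U_t$ a small constant of either sign may be added. Hence

$$s^*(W)\le0,\qquad s^*(U_t)=0.\tag{2.2}$$

Take $W=[h>t]$. We have $h<g^*$ on $U_t-W$ and $h>g^*$ on $W-U_t$. Therefore

$$s(U_t)-s(W)\ge s^*(U_t-W)-s^*(W-U_t)=s^*(U_t)-s^*(W)\ge0.\qquad\square$$

A *circulation* assigns real numbers of either sign to the arcs, with zero net inflow at every vertex. We use four known results, all deterministic. Throughout, $n$ exceeds a suitable absolute constant; smaller problems may be solved by enumeration.

**(A)** *Flows* [6]. In a network of size $n^{1+o(1)}$ with integer capacities at most $n^{O(1)}$, an integer maximum flow and a minimum cut can be found in $n^{1+o(1)}$ operations. By standard reductions, the same bound holds for finding an upper set of maximum integer weight [20], and for finding a feasible integer flow with integer bounds on the net outflows.

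**(B)** *Covers* [3]. Let an undirected graph with positive lengths have at most $n$ vertices and $n^{1+o(1)}$ edges, and let $\rho>0$. In $n^{1+o(1)}$ operations one can find rooted subtrees, called *clusters of scale $\rho$*, with three properties. Each has depth at most $k\rho$, where $k=O(\log n)$. Each vertex is in $O(\log n)$ of them. Any two vertices at distance at most $\rho$ are in a common cluster. We take $k$ to be an integer with $k\ge2\log_2n+2$.

**(C)** *Spanners* [9]. Let a simple graph on $n$ vertices undergo edge insertions and deletions. With $n^{o(1)}$ operations per change, one can maintain a subgraph of $n^{1+o(1)}$ edges in which the ends of every edge of the graph are joined by a path of at most $\nu=n^{o(1)}$ edges.

**(D)** *Cycles* [7, Section 3]. Let the arcs have lengths $\ell_e>0$ and gains $\gamma_e$, with $\ell_e$, $1/\ell_e$ and $|\gamma_e|$ at most $n^{O(1)}$. There are a number $\tau=n^{-o(1)}\le1$ and a data structure which, for given positive $\kappa,\Gamma,\varepsilon'$, maintains a circulation $c$, initially zero. One may read $c_e$, change $\ell_e$ and $\gamma_e$, or request a *step*. A step either certifies that

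$$\sum\gamma_e\Delta_e\le\kappa\sum\ell_e|\Delta_e|\quad\text{for every circulation }\Delta,\tag{2.3}$$

or adds to $c$ a circulation $\Delta$ with $\sum\gamma_e\Delta_e=\Gamma$ and $\sum\ell_e|\Delta_e|\le\Gamma/(\tau\kappa)$. It then lists some arcs. On every unlisted arc, $\ell_ec_e$ has changed by at most $\varepsilon'$ since the arc was last listed or read. In $J$ steps at most $n^{o(1)}J\Gamma/(\tau\kappa\varepsilon')$ arcs are listed. Initialization costs $n^{2+o(1)}$ operations. Each request and each listed arc costs $n^{o(1)}$, amortized.

**3. The Flow-Pooling algorithm.** The constants are

$$T=500k,\quad\beta=1600\nu k^2,\quad\beta'=32k\beta,\quad\kappa=\frac1{400k\beta'},\quad\xi=\tau\kappa,\quad\varepsilon=\frac{\xi}{20}.$$

Each of them, and each of their reciprocals, is at most $n^{o(1)}$. Structure (D) is used with $\Gamma=\xi^2/10$ and $\varepsilon'=\varepsilon/4$.

The set $X$ is partitioned into *pools*, initially singletons. An arc is *closed* if its ends are in one pool, and *open* otherwise. An open arc has a flow $f_e>0$, initially 1, and a recorded length $\ell_e$, initially 1. In (D) an open arc has gain $\ell_e$, while a closed arc has gain 0 and length $n^{-5}$. The flow is stored as $c_e$ plus an explicit term, which receives the changes made outside (D).

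Every arc is *light* or *heavy*, and initially all are light. A light arc has multiplicity $\mu_e=1$ and label $q_e=1$. A heavy arc has $\mu_e=n$ and a label $q_e\in\{1,2,4,\dots\}$. The heavy arcs of label $q$ are distributed among $T$ edge-disjoint undirected graphs $H_{q,1},\dots,H_{q,T}$ on $X$. A heavy arc that becomes closed stays in its graph.

To *refresh* an open arc $e$, read $f_e$. If $f_e>n^3$, merge the two pools joined by $e$ and close all arcs between them. Otherwise do the following, in order.

1. If $f_e<1$, set $f_e=2$. This is a *top-up*.
2. If $e$ is heavy and $f_e<q_e/2$, remove it from its graph and make it light. This is a *demotion*.
3. Record as $\ell_e$ a number with $O(\log n)$ binary digits that is within a factor $1\pm\varepsilon/4$ of $\mu_e/f_e$.

Every open arc listed by (D), or changed in Part II or III below, is refreshed immediately after the move. Since $\mu_e\ge1$, the flow on an unlisted arc has changed by a fraction less than $\varepsilon/3$ since its last refresh. Thus before every move, all open arcs satisfy

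$$|\mu_e/f_e-\ell_e|\le\varepsilon\ell_e,\qquad n^{-3}/2\le\ell_e\le2n,\qquad 1/2\le f_e\le2n^3,\tag{3.1}$$

and the open heavy arcs also satisfy

$$f_e\ge2q_e/5,\qquad\ell_e\le5n/(2q_e).\tag{3.2}$$

For each $j$, a spanner (C) is maintained for the open arcs with $2^j\le\ell_e<2^{j+1}$. A stage of the algorithm runs as follows.

PART I. Request steps of (D), refreshing the listed arcs, until (2.3) is certified.

PART II. Consider the undirected graph whose vertices are the pools and whose edges are the open heavy arcs, with lengths $\ell_e$. Let $d$ be its distance, which may be infinite. Construct its clusters (B) at every scale $\rho$ that is a power of 2 between $n^{-4}$ and $n^4$.

For each arc $e$ of the spanners, test whether the pools at its ends share a cluster at the least scale $\rho\ge100k\ell_e$. If all arcs pass, go to Part III. Otherwise let $e=(x,x')$ be an arc that fails. Its pools are at distance more than $100k\ell_e$, so it is light. *Promote* it as follows.

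1. Find the least $q\in\{1,2,4,\dots\}$ for which some $H_{q,i}$ has no path of at most $k$ edges between $x$ and $x'$. Make $e$ heavy with label $q$, put it in that graph, and add $q$ to $f_e$.
2. If $q\ge2$, each $H_{q/2,i}$ has such a path. Send $q/T$ units from $x'$ to $x$ along each of these $T$ paths, ignoring the closed arcs on them.

Then begin a new stage.

PART III. Apply the methods of Section 4. They either stop the algorithm or change the flows on open heavy arcs by a *regression move*, after which a new stage begins. On stopping, the algorithm assigns to each element the fit of its pool.

**4. Methods for finding the regression move.** The function $\pi$ in the next lemma is used only in the proofs.

LEMMA 4.1. *When Part I ends, there is a function $\pi$ on the pools such that every open arc $e$, from pool $P$ to pool $Q$, satisfies*

$$|\pi(Q)-\pi(P)-\ell_e|\le2\kappa\ell_e.\tag{4.1}$$

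*If Part III is reached, every such arc also satisfies $d(P,Q)\le\beta\{\pi(Q)-\pi(P)\}$.*

PROOF. Give each arc the cost $\gamma_e+\kappa\ell_e$ forward and $-\gamma_e+\kappa\ell_e$ backward. By (2.3) no cycle has negative cost. Hence there is a $\pi$ on $X$ with $|\pi(x')-\pi(x)-\gamma_e|\le\kappa\ell_e$ for each $e=(x,x')$. A pool is connected by closed arcs, so $\pi$ varies on it by at most $\kappa n^{-4}$. Replace $\pi$ on each pool by one of its values there. By (3.1) this gives (4.1).

A spanner arc $e'$ that passes its test has its pools within distance $2k\cdot200k\ell_{e'}$. The ends of any open arc $e$ are joined by at most $\nu$ spanner arcs, each of length less than $2\ell_e$. So $d(P,Q)\le800\nu k^2\ell_e$, while $\pi(Q)-\pi(P)\ge\ell_e/2$. □

METHOD 1. *A stronger order.* Let $C$ be a cluster of scale $\rho$. For $P\in C$, let $p_C(P)$ be the sum of the lengths on the tree path from the root to $P$. An arc counts positively if it is traversed forward and negatively otherwise.

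For $\lambda\in\{\beta,\beta'\}$ put $\theta=\rho/(8\lambda)$. For each cluster $C$ and each integer $i$ with $|i|\theta\le k\rho+\theta$, create a new vertex, called a *hub*. Draw an arc to the hub from each $P\in C$ with $p_C(P)\le i\theta$. Draw an arc from the hub to each $Q\in C$ with $p_C(Q)\ge(i+1)\theta$. The hub is said to *link* each such $P$ to each such $Q$.

Call the resulting graph $D_\lambda$. Each pool is adjacent to $n^{o(1)}$ hubs, so $D_\lambda$ has size $n^{1+o(1)}$.

LEMMA 4.2. (a) *If $P\ne Q$ and $d(P,Q)\le\lambda\{\pi(Q)-\pi(P)\}$, then some hub of $D_\lambda$ links $P$ to $Q$.*

(b) *If a hub of $D_\lambda$ of scale $\rho$ links $P$ to $Q$, then*

$$\pi(Q)-\pi(P)\ge\frac{\rho}{16\lambda}\ge\frac{d(P,Q)}{32k\lambda}.$$

PROOF. For $P,Q\in C$, (4.1) shows that $p_C(Q)-p_C(P)$ and $\pi(Q)-\pi(P)$ differ by at most $4\kappa k\rho\le\theta/2$. Together with $d(P,Q)\le2k\rho$, this proves (b).

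For (a), choose the scale with $\rho/2<d(P,Q)\le\rho$ and a cluster $C$ containing both pools. Then $\pi(Q)-\pi(P)>4\theta$, so $p_C(Q)-p_C(P)>2\theta$. The hub with $i=\lceil p_C(P)/\theta\rceil$ links $P$ to $Q$. □

By Lemma 4.1, the pools at the ends of every open arc are linked in both $D_\beta$ and $D_{\beta'}$.

METHOD 2. *The size of the violations.* For disjoint collections $\mathcal A,\mathcal B$ of pools, let

$$\sigma(\mathcal A,\mathcal B)=\max_t\ \min\Big\{\sum_{P\in\mathcal A}r_P(t)^+,\ \sum_{Q\in\mathcal B}r_Q(t)^-\Big\},$$

where $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. This quantity is nondecreasing in $\mathcal A$ and $\mathcal B$. It is at most $n$ times the largest $\sigma(P,Q)$ with $P\in\mathcal A$ and $Q\in\mathcal B$. Also $\sigma(P,Q)>0$ exactly when $a_P>a_Q$.

The first sum is nonincreasing in $t$ and the second is nondecreasing, so the maximum is attained where they are equal. Binary search among the fits locates that point at a fit or between two consecutive fits. In the latter case it solves one equation $r_S(t)=0$. The cost is $O(\log n)$ operations per element of $X$ involved.

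For each hub of $D_{\beta'}$, compute $\sigma$ for its predecessors and successors. If all these values are zero, *stop the algorithm*. The fits of the pools are then isotonic.

Otherwise let $v$ be a hub with the largest value. Form $D$ by adding $v$ and its arcs to $D_\beta$. By Lemma 4.2(b), $D$ is acyclic. Let $\mathcal A$ be the pools from which $v$ can be reached in $D$, let $\mathcal B$ be the pools reachable from $v$, and compute $\sigma^*=\sigma(\mathcal A,\mathcal B)>0$.

LEMMA 4.3. *Whenever $D$ has a path from a pool $P$ to another pool $Q$, we have $\sigma(P,Q)\le\sigma^*$. For some such pair, $\sigma(P,Q)\ge\sigma^*/n$.*

PROOF. The second assertion follows from the definition of $\sigma^*$, and so does the first when the path passes through $v$. Otherwise the path is in $D_\beta$. Summing Lemma 4.2(b) along it gives $d(P,Q)\le\beta'\{\pi(Q)-\pi(P)\}$. By Lemma 4.2(a), a hub of $D_{\beta'}$ links $P$ to $Q$. Thus $\sigma(P,Q)$ is at most the value of that hub, which is at most the value of $v$, which is at most $\sigma^*$. □

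METHOD 3. *A rounded regression.* Put $M=n^6$, $I=3n^2M$ and $\delta=\sigma^*/(nM)$. For a flow $z\ge0$ on $D$, let $y_u$ denote the net outflow of the vertex $u$.

LEMMA 4.4. *In $n^{1+o(1)}$ operations one can find an isotonic function $h$ on $D$ and an integer flow $z\ge0$, bounded by $nI$, with these properties.*

(a) *The flow is positive only on arcs whose ends have the same value of $h$, and $y_u=0$ at each hub.*

(b) *$|\delta y_P-r_P(h(P))|\le\delta$ for each pool $P$.*

(c) *The total flow through the hubs is at least $M-1$.*

PROOF. Let $R_P(t)$ be $\lceil r_P(t)/\delta\rceil$, truncated to $[-I,I]$. It can be evaluated with $O(\log n)$ comparisons. It is nonincreasing and right continuous, and its *breakpoints* are the solutions of $r_P(t)=i\delta$ for integers $-I\le i<I$. Let $\psi_P$ be a convex function with right derivative $-R_P$, and put $\psi_u=R_u=0$ at hubs. We first minimize $\sum\psi_u(h(u))$ over isotonic $h$ on $D$, by the threshold method of [13] and [22].

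We may confine $h$ to an interval $[t_1,t_2]$ containing all breakpoints. Write $R(S,t)=\sum_{u\in S}R_u(t)$. Up to a constant, the objective is

$$-\int_{t_1}^{t_2}R([h>t],t)\,dt.$$

Choose $t_0\in(t_1,t_2)$, and use (A) to find an upper set $U$ that maximizes $R(U,t_0)$. Replace any isotonic $h$ by $\max(h,t_0)$ on $U$ and by $\min(h,t_0)$ elsewhere. The result is isotonic. For $t\ge t_0$, the set $W=[h>t]$ loses $W-U$, and $R(W-U,t)\le R(W-U,t_0)\le0$. For $t<t_0$, it gains $U-W$, and $R(U-W,t)\ge R(U-W,t_0)\ge0$. So the objective does not increase. The problem therefore splits into one on $U$ with interval $[t_0,t_2]$ and one on the complement with interval $[t_1,t_0]$.

In each subproblem, find for every pool the number of its breakpoints in the open interval, and their median. Take $t_0$ to be the weighted median of these medians, with the numbers as weights. Each new subproblem then has at most three quarters as many interior breakpoints. When there are none, the $R_u$ are constant on $(t_1,t_2)$. One more maximum upper set then finishes the subproblem, with $h=t_2$ on that set and $h=t_1$ off it. The depth is $O(\log n)$. The subproblems at one depth are disjoint and are handled by one application of (A).

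By linear programming duality there is a flow satisfying (a) with

$$R_P(h(P))\le y_P\le R_P(h(P)-).$$

These bounds are integers, so (A) finds an integer flow of this kind. It is bounded by $nI$, because $D$ is acyclic. The definition of $R_P$ gives

$$y_P>-I\ \Rightarrow\ r_P(h(P))\ge(y_P-1)\delta,\qquad y_P<I\ \Rightarrow\ r_P(h(P))\le y_P\delta.\tag{4.2}$$

Suppose that $y_P=I$. The set of vertices reachable from $P$ along arcs of positive flow has net outflow at most zero. So it contains a pool $Q$ with $y_Q\le-I/n$, and $h(Q)=h(P)$. By (4.2),

$$\sigma(P,Q)\ge(I/n-1)\delta>\sigma^*,$$

contrary to Lemma 4.3. Following positive flows backward excludes $y_P=-I$ in the same way. Now (b) follows from (4.2).

Finally, take the pair of Lemma 4.3 with $\sigma(P,Q)\ge M\delta$, the maximum being attained at $t$. Since $h(P)\le h(Q)$, either $h(P)\le t$ or $h(Q)>t$. Hence $r_P(h(P))\ge M\delta$ or $r_Q(h(Q))\le-M\delta$, and (b) implies (c). □

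METHOD 4. *Routing on the heavy arcs.* Let $z_u$ be the flow through the hub $u$, and let $\rho_u$ be its scale. Put

$$\Lambda=\sum_u2k\rho_uz_u,\qquad\eta=\kappa n/\Lambda.$$

For each arc from a pool $P$ to a hub, send $\eta$ times its flow from $P$ to the root of the hub's cluster, along the tree. For each arc from a hub to a pool $Q$, send $\eta$ times its flow from the root to $Q$. The sum $\Delta$ of these changes is the regression move. It is computed by one pass over each tree.

For any change $\Delta$ on the open arcs, write $\|\Delta\|=\sum\ell_e|\Delta_e|$, and let $\Delta(P)$ be the net inflow into the pool $P$.

LEMMA 4.5. *The regression move satisfies*

$$\|\Delta\|\le\kappa n,\qquad\sum_P\pi(P)\Delta(P)\ge12\kappa^2n.$$

*If $g^*$ is constant on each pool, then also $\sum_{P\subset U_t}\Delta(P)\le1$ for every $t$.*

PROOF. A unit of flow through the hub $u$ travels a length of at most $2k\rho_u$, so $\|\Delta\|\le\eta\Lambda=\kappa n$. By Lemma 4.2(b), the unit ends at a pool where $\pi$ is higher by at least $\rho_u/(16\beta')$. Thus the second sum is at least $\eta\Lambda/(32k\beta')\ge12\kappa^2n$.

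The ends of every open arc are linked in $D$. Hence $h$, regarded as a function on $X$, is isotonic for the given order. By Lemma 4.4(a), the $y_P$ sum to zero over the pools in $W=[h>t]$. By Lemma 4.4(b) and Lemma 2.1,

$$\sum_{P\subset U_t}y_P=\sum_{P\subset U_t-W}y_P-\sum_{P\subset W-U_t}y_P\ge-n.$$

Lemma 4.4(c) and $\rho_u\ge n^{-4}$ give $\Lambda\ge n^2$, so $\eta\le1/n$. Since $\Delta(P)=-\eta y_P$, the last assertion follows. □

**5. A numerical example.** The constants above are meant for large $n$, so this example shows only the principle of the regression move. It uses equal multiplicities and exact residuals.

Let $X=\{1,2,3,4\}$, with arcs $(1,3)$, $(1,4)$ and $(2,4)$. Let $g=(6,8,0,6)$ and $w\equiv1$. Then $g^*=(3,7,3,7)$, and only the arc $(1,4)$ crosses between the level sets.

When all three lengths are 1, we may take $\pi=(0,0,1,1)$. A stronger order suggested by $\pi$ also puts 2 below 3. Its regression is $h=(14/3,14/3,14/3,6)$, which has the wrong level sets. Its residuals are carried by flows of $4/3$ from 1 to 3 and $10/3$ from 2 to 3. The second flow must be routed along the path $2,4,1,3$. The changes on $(1,3)$, $(1,4)$ and $(2,4)$ are therefore proportional to

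$$14/3,\qquad-10/3,\qquad10/3.$$

Their sum is positive, so a small multiple of the move raises $\sum\log f_e$. The flow on the crossing arc falls, in agreement with Lemma 2.1.

**6. Justification of the Flow-Pooling algorithm.** Progress is measured by

$$\Phi=\sum_{e\in E}\mu_e\log(f_e/q_e),\tag{6.1}$$

where $f_e$ is read as $n^4$ on a closed arc. Initially $\Phi=0$.

THEOREM 6.1. *All moves are well defined and keep $0<f_e\le n^4$ on the open arcs. There are never more than $N=O(n\log^2n)$ heavy arcs. Closing arcs does not decrease $\Phi$, and the other operations change it by at least the amounts in Table 6.1.*

TABLE 6.1
*Lower bounds for the change in $\Phi$*

| Step of (D) that adds a circulation | Regression move | Top-up | Demotion | Promotion |
|:-:|:-:|:-:|:-:|:-:|
| $\xi^2/20$ | $5\kappa^2n$ | $\log2$ | $n/2$ | $-n/4$ |

PROOF. Suppose that $|\Delta_e|\le f_e/2$ on all open arcs. Use (3.1) and the inequality $\log(1+u)\ge u-u^2$, valid for $|u|\le1/2$. They show that adding $\Delta$ changes $\Phi$ by at least

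$$\sum\ell_e\Delta_e-\varepsilon\|\Delta\|-\sum\mu_e(\Delta_e/f_e)^2.\tag{6.2}$$

In Parts II and III, (4.1) and $\varepsilon\le\kappa$ show that (6.2) is at least

$$\sum_P\pi(P)\Delta(P)-3\kappa\|\Delta\|-\sum\mu_e(\Delta_e/f_e)^2.\tag{6.3}$$

In a step of (D), the first sum in (6.2) is $\xi^2/10$, and $\|\Delta\|\le\xi/10$. Hence $\sum\mu_e|\Delta_e|/f_e\le\xi/5$. So (6.2) applies, and it is at least $\xi^2(1/10-1/200-1/25)\ge\xi^2/20$.

A regression move changes only heavy arcs, so $\sum|\Delta_e|/f_e\le2\|\Delta\|/n\le2\kappa$. By Lemma 4.5, (6.3) is at least $(12-3-4)\kappa^2n$.

A top-up more than doubles a flow. A demotion replaces a term less than $-n\log2$ by a nonnegative term.

Consider the promotion of an arc $e$ from pool $P$ to pool $Q$. Suppose that $q\ge2$ and that every $H_{q/2,i}$ has a path of at most $k$ edges between the ends of $e$. By (3.2), the open arcs on these paths have flow at least $q/5$ and length at most $5n/q$. Therefore $100k\ell_e<d(P,Q)\le5kn/q$, which gives

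$$q\ell_e<n/20.\tag{6.4}$$

By (3.1), the search for $q$ thus ends with $q\le n^4/10$.

If $q\ge2$, let $\Delta$ be the change on the $T$ paths, which are edge-disjoint. Then $|\Delta_{e'}|/f_{e'}\le5/T$ on each of their open arcs $e'$. Moreover $\|\Delta\|\le5kn$, and the last sum in (6.3) is at most $25kn/T=n/20$. By (4.1) and (6.4), the first sum in (6.3) is

$$-q\{\pi(Q)-\pi(P)\}\ge-n/10.$$

Also $3\kappa\|\Delta\|\le n/100$. For any $q$, the term of $e$ itself changes from at most $\log(2n^3)$ to a nonnegative value. The total loss is less than $n/4$.

These estimates also give $0<f_e\le n^4$, so closing an arc cannot decrease its term.

Finally, an edge enters $H_{q,i}$ only if it creates no cycle of at most $k+1$ edges. A graph with more than $2n$ edges has a subgraph of minimum degree at least 3, and hence a cycle of at most $2\log_2n+2$ edges. Each $H_{q,i}$ therefore has at most $2n$ edges. There are $T=O(\log n)$ such graphs for each of $O(\log n)$ labels. □

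THEOREM 6.2. *The algorithm stops after $n^{1+o(1)}$ stages. In all, it makes $n^{2+o(1)}$ steps of* (D) *and $O(n^2\log^3n)$ top-ups.*

PROOF. At all times

$$\Phi\le4(m+nN)\log n=O(n^2\log^3n).$$

Suppose that $K$ demotions have occurred. Then there have been at most $N+K$ promotions. Let $G$ be the total gain from steps of (D), regression moves and top-ups. By Theorem 6.1,

$$G+\tfrac12nK-\tfrac14n(N+K)\le\Phi.$$

Hence $G+nK/4=O(n^2\log^3n)$. There are therefore $O(n\log^3n)$ promotions, and Table 6.1 bounds the numbers of the other operations as stated. Every stage but the last ends with a promotion or a regression move. □

Neither of these two proofs assumes that the poolings are correct.

THEOREM 6.3. *At all times, $g^*$ is constant on every pool.*

PROOF. We use induction on the number of merges. Suppose that the assertion has held so far. Then each $U_t$ is a union of pools. Let $F_t$ be the total flow on the arcs entering $U_t$, all of which are open. No arc leaves $U_t$, so a change $\Delta$ alters $F_t$ by $\sum_{P\subset U_t}\Delta(P)$.

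Initially $F_t\le m$. Steps of (D), and promotions with $q\ge2$, have zero net inflow at every pool and leave $F_t$ unchanged. A promotion with $q=1$ adds at most 1, and a top-up adds at most 2. A regression move adds at most 1, by Lemma 4.5. By Theorem 6.2,

$$F_t\le n^{2+o(1)}<n^3.$$

The next merge is caused by an arc $e=(x,x')$ with $f_e>n^3$. All open flows are positive, so $e$ enters no $U_t$. Thus $g^*(x)=g^*(x')$. □

THEOREM 6.4. *Let $X$ be any partially ordered set of $n$ elements, given by any generating set of arcs, and let the losses satisfy Assumption L. The Flow-Pooling algorithm is deterministic and returns the exact isotonic regression in $n^{2+o(1)}$ operations. For least squares with arbitrary real data and positive weights, it uses only arithmetic operations and comparisons. For rational data and weights, it is strongly polynomial.*

PROOF. When the algorithm stops, the fits of the pools form an isotonic function. This function minimizes (2.1) among all functions that are constant on the pools. By Theorem 6.3, $g^*$ is such a function. By uniqueness, the two coincide.

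We now count operations. Each step of (D) lists $n^{o(1)}$ arcs on average. Each promotion or regression move changes at most $N+1$ arcs. By Theorem 6.2 there are $n^{2+o(1)}$ refreshes, and each costs $n^{o(1)}$ operations in (C) and (D), apart from merges.

A merge of $P$ and $Q$ inspects $O(|P||Q|)$ entries of the adjacency matrix. Each arc is closed once. All merges together therefore cost $n^{2+o(1)}$. The covers, the tests, the search for a label and Methods 1–4 cost $n^{1+o(1)}$ per stage. The total is $n^{2+o(1)}$.

For least squares, the numbers derived from the data in a stage are rational expressions of bounded depth in sums of the $w(x)$ and $w(x)g(x)$, and in integers of size $n^{O(1)}$. They affect the flows only through the choice of the hub $v$ and the bounded integers $z$. Each flow is a sum of polynomially many increments, and each increment is determined by numbers with $O(\log n)$ digits. Hence, for rational input, all numbers have polynomial length. □

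**7. A comparison of algorithms.** Table 7.1 lists exact methods for least squares whose operation counts do not depend on the data or the weights. Partitioning and parametric flows also extend to convex losses; see [17] and [13].

TABLE 7.1
*Worst-case numbers of operations*

| Algorithm | Bound | When $m$ is of order $n^2$ |
|:--|:-:|:-:|
| Min-Max [16] | finite | finite |
| Recursive partitioning [18], [21] | $O(n^4)$ | $O(n^4)$ |
| Parametric flow [12], [13] | $O(nm\log(n^2/m))$ | $O(n^3)$ |
| Flow-Pooling | $n^{2+o(1)}$ | $n^{2+o(1)}$ |

The new bound is smaller by a power of $n$ whenever $m\ge n^{1+c}$ for a fixed $c>0$. As a function of $n$ alone, it is optimal up to the factor $n^{o(1)}$.

PROPOSITION 7.1. *If the order is given by its matrix, every deterministic exact algorithm reads at least $\lfloor n^2/4\rfloor$ entries on some least squares problem.*

PROOF. Divide $X$ as evenly as possible into sets $A$ and $B$. Let $g=1$ on $A$, $g=0$ on $B$ and $w\equiv1$. If no two elements are comparable, then $g^*=g$. Putting any one element of $A$ below any one element of $B$ changes $g^*$. So on the first input, every such entry must be read. □

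Three limitations should be noted. When $m=O(n)$, as on a grid of fixed dimension, Theorem 6.4 does not improve on [12]. For integer data and weights of polynomial size, bisection on the threshold [13], [22] with the flow algorithms of [8] or [24] already takes $(m+n)^{1+o(1)}$ time; the gain here is for unrestricted numbers and losses. Finally, the factor $n^{o(1)}$ inherited from (A), (C) and (D) is large, and we make no claim about practical speed.

**8. Applications.** For every upper set $W$, monotonicity of the $r_x$ and (2.2) give

$$r_{U_t}(t)-r_W(t)\ge s^*(U_t)-s^*(W)\ge0.$$

Thus $U_t$ is an upper set of maximum weight for the weights $r_x(t)$. One run of the algorithm therefore solves the maximum closure problem with weights $w(x)\{g(x)-t\}$ for all $t$ at once, in $n^{2+o(1)}$ operations. The bound of [10, Corollary 1.2] for a single $t$ is $n^{\omega+o(1)}$.

The likelihood ratio tests in Section 8 of [16] require the distribution of the number of distinct values of the regression under normal errors. This distribution is estimated by simulation, and each replicate needs the exact ties among the fitted values. Theorem 6.4 supplies them in $n^{2+o(1)}$ operations per replicate, for every partial order and however unequal the variances.

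## REFERENCES

[1] ALTHÖFER, I., DAS, G., DOBKIN, D., JOSEPH, D. and SOARES, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.* **9** 81–100.

[2] ATKINSON, D. S. and VAIDYA, P. M. (1995). A cutting plane algorithm for convex programming that uses analytic centers. *Math. Programming* **69** 1–43.

[3] AWERBUCH, B., BERGER, B., COWEN, L. and PELEG, D. (1998). Near-linear time construction of sparse neighborhood covers. *SIAM J. Comput.* **28** 263–277.

[4] AYER, M., BRUNK, H. D., EWING, G. M., REID, W. T. and SILVERMAN, E. (1955). An empirical distribution function for sampling with incomplete information. *Ann. Math. Statist.* **26** 641–647.

[5] BARLOW, R. E., BARTHOLOMEW, D. J., BREMNER, J. M. and BRUNK, H. D. (1972). *Statistical Inference Under Order Restrictions.* Wiley, New York.

[6] BRAND, J. VAN DEN, CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., SACHDEVA, S. and SIDFORD, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS.* arXiv:2309.16629.

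[7] CHEN, L., KYNG, R., LIU, Y. P., MEIERHANS, S. and PROBST GUTENBERG, M. (2024). Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. *Proc. STOC.* arXiv:2311.18295.

[8] CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M. and SACHDEVA, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS.* arXiv:2203.00671.

[9] CHUZHOY, J. and PARTER, M. (2025). Fully dynamic algorithms for graph spanners via low-diameter router decomposition. *Proc. SODA.* arXiv:2601.20718.

[10] DADUSH, D., ORLIN, J. B., SIDFORD, A. and VÉGH, L. A. (2025). From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368.

[11] ENE, A. and NGUYEN, H. L. (2026). A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403.

[12] GALLO, G., GRIGORIADIS, M. D. and TARJAN, R. E. (1989). A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* **18** 30–55.

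[13] HOCHBAUM, D. S. and QUEYRANNE, M. (2003). Minimizing a convex cost closure set. *SIAM J. Discrete Math.* **16** 192–207.

[14] KOUTIS, I. (2014). Simple parallel and distributed algorithms for spectral graph sparsification. *Proc. SPAA.*

[15] KYNG, R., RAO, A. and SACHDEVA, S. (2015). Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. *Adv. Neural Inf. Process. Syst.* **28**. arXiv:1507.00710.

[16] LEE, C.-I. C. (1983). The Min-Max algorithm and isotonic regression. *Ann. Statist.* **11** 467–477.

[17] LUSS, R. and ROSSET, S. (2014). Generalized isotonic regression. *J. Comput. Graph. Statist.* **23** 192–210.

[18] MAXWELL, W. L. and MUCKSTADT, J. A. (1985). Establishing consistent and realistic reorder intervals in production-distribution systems. *Oper. Res.* **33** 1316–1341.

[19] ORLIN, J. B. (2013). Max flows in $O(nm)$ time, or better. *Proc. STOC.*

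[20] PICARD, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Sci.* **22** 1268–1272.

[21] SPOUGE, J., WAN, H. and WILBUR, W. J. (2003). Least squares isotonic regression in two dimensions. *J. Optim. Theory Appl.* **117** 585–605.

[22] STOUT, Q. F. (2013). Isotonic regression via partitioning. *Algorithmica* **66** 93–112.

[23] STOUT, Q. F. (2015). Isotonic regression for multiple independent variables. *Algorithmica* **71** 450–470.

[24] WICE, A. (2026). Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
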